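# How wrong a temporal ordering of capacity losses can be: possible target responses and worst-case costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Dong showed that a later capacity loss can require more inventory than an equal earlier loss, refuting a conjecture of Jakšič et al. They also proved that losing $\eta$ units in one future period raises the current target by between $0$ and $\eta$. We show that, for losses of a common size $\eta$, this is the only restriction. For every horizon, cost ratio and baseline capacity, each function of the set of disrupted periods that obeys the bound is the exact target response under some finitely supported i.i.d. demand. We then study the cost of imposing the conjectured order when demands are independent, not necessarily identically distributed, and the planning horizon is unrestricted. With two announced future capacities, the supremum of the relative increase in expected cost is exactly $1/3$. With $n$ announced capacities it never exceeds $1$ and tends to $1$. If one ordered table must perform well in every capacity scenario, the worst relative increase is of order $\sqrt n$, and we determine it within a factor of two.

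## 1 Introduction

A planner with advance capacity information (ACI) needs a table that turns announced capacities into inventory targets. The table is large, so it is tempting to impose structure on it. One then needs to know which structure is valid for all demand laws, and how much an invalid structure can cost.

Jakšič et al. [2] proposed two properties. Their Conjecture 1 says that an earlier capacity loss calls for at least as high a target as an equal later loss. Their Conjecture 2 says that a loss of $\eta$ raises the target by an amount in $[0,\eta]$. Wang and Dong [1] proved the second and refuted the first in a three-period family with two-point demand. In their two examples, imposing the false order raises expected cost by 1.45% and 2.22%.

The increase can be much larger. Take a long horizon $T$, holding cost $1/T$ and backlog cost $1$. First-period demand is $2$ with probability $1/(2T)$, second-period demand is $1$ with probability $1/T$, and demand is zero otherwise. Periods 1, 2 and 3 have capacity one, and later periods have none. If period 2 loses its unit, an initial stock $y\in[0,1]$ costs about $(1+y)/2$. If period 3 loses its unit, it costs about $(3-y)/2$. The optimal costs sum to $3/2$, whereas every pair of targets in the conjectured order costs at least $2$.

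We prove four results. First, even for i.i.d. demand and a constant baseline, the bound of [1] is the only restriction on the response to a set of equal losses (Theorem 3.1). The other three concern independent demands and unrestricted planning horizons (Theorem 4.1). Second, the example is extremal: with two announced capacities the worst relative increase is $1/3$. Third, for long ACI horizons the sharp bound on the relative increase in expected cost is $1$. Finally, no constant bound holds scenario by scenario, where the worst increase grows as the square root of the ACI horizon.

The closest earlier work is [1]. The base-stock form of optimal capacitated policies is classical [3]. Our classification is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [4], who design an objective to generate a given policy. Here the costs and dynamics are fixed, and only one demand law is chosen. Our upper bounds use the marginal cost accounting of Levi et al. [6, 7]. The factor-two argument adapts their dual-balancing proof so that it produces a table of targets. The lower-bound instances have the rent-or-buy structure of ski rental [8], and the appendix uses a variant of Weber's prevailing-charge argument [9].

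Section 2 gives the model, Section 3 the classification, and Section 4 the cost results. Section 5 concludes. Appendix A proves the main upper-bound lemma.

## 2 Model and ordered tables

### 2.1 Model formulation

There are $T$ periods, with zero lead time, full backlogging and no ordering cost. Demands $D_t\ge0$ are independent with finite means, and $D_{t,r}=D_t+\dots+D_r$. Capacities $q_t\ge 0$ are finite and known. Inventory starts at $x_1=0$, is raised to $y_t\in[x_t,x_t+q_t]$, and then becomes $x_{t+1}=y_t-D_t$.

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. For $h,b>0$ let $G_t(y)=\mathbb E[h(y-D_t)_++b(y-D_t)_-]$. With $V_{T+1}=0$, set
$$
J_t(y)=G_t(y)+\mathbb EV_{t+1}(y-D_t),\qquad V_t(x)=\min_{0\le z\le q_t}J_t(x+z).
$$
These functions are convex. The optimal target $s_t(q)$ is the smallest minimizer of $J_t$, and it depends only on the capacities after period $t$. To *follow* a target is to take for $y_t$ the point of $[x_t,x_t+q_t]$ nearest to it. Following the $s_t$ gives the optimal path $(x_t^*,y_t^*)$ and the optimal cost $C(q)$.

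Primes denote right derivatives. We use two results of [1, Lemma 3.1 and Proposition 4.1]:
$$
V_t'(x)=\max\{J_t'(x),0\}+\min\{J_t'(x+q_t),0\},\tag{1}
$$
$$
0\le s_t(q-\eta e_i)-s_t(q)\le\eta\qquad(i>t,\ 0\le\eta\le q_i).\tag{2}
$$

### 2.2 Two measures of cost

Fix an ACI horizon $n$ with $2\le n<T$. Capacities after period $n+1$ are fixed data, and a *scenario* is a vector $q=(q_1,\dots,q_{n+1})$. A *table* $\sigma$ assigns to each period a target $\sigma_t(q)$ that, like $s_t$, depends only on later capacities. Following it costs $C^\sigma(q)$. The table is *ordered* if it obeys Conjecture 1:
$$
\sigma_t(q-\eta e_i)\ge\sigma_t(q-\eta e_j)\qquad\bigl(t<i<j\le n+1,\ 0\le\eta\le\min(q_i,q_j)\bigr).\tag{3}
$$
Define
$$
K_n=\sup\ \inf_{\sigma\text{ ordered}}\frac{\sum_{q\in\mathcal Q}\theta(q)\,[C^\sigma(q)-C(q)]}{\sum_{q\in\mathcal Q}\theta(q)\,C(q)},
\qquad
W_n=\sup\ \inf_{\sigma\text{ ordered}}\ \max_{q\in\mathcal Q}\frac{C^\sigma(q)-C(q)}{C(q)}.
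$$
The suprema range over all model data, including $T$, over finite sets $\mathcal Q$ of scenarios with positive optimal cost, and over priors $\theta$ on $\mathcal Q$. For $n=2$ and a single loss with two possible dates, the minimized numerator in $K_2$ is the quantity $K(\theta)$ of [1, Section 5].

## 3 Classification of target responses

### 3.1 Realizable responses

In this section $T\ge2$, $n=T-1$ and $\mathcal N=\{2,\dots,T\}$. For $S\subseteq\mathcal N$ write $q(S)=\sum_{t\in S}q_t$, and let $\mathbf 1_S$ be the indicator vector.

**Theorem 3.1.** *Fix $h,b,\eta>0$ and baseline capacities $\bar q_t\ge\eta$. For a function $f$ on the subsets of $\mathcal N$, the following are equivalent.*

*(a) $f(\emptyset)=0$, and $0\le f(A\cup\{i\})-f(A)\le\eta$ for all $A$ and $i$.*

*(b) There is an i.i.d. demand law with finite mean such that $s_1(\bar q-\eta\mathbf 1_A)-s_1(\bar q)=f(A)$ for all $A\subseteq\mathcal N$.*

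*In (b) the law can be chosen with finite support and with all these first-period minimizers unique.*

Additive $f$ shows that the responses to single losses can be any vector in $[0,\eta]^n$. Hence every ranking of the loss dates occurs, including the exact reverse of the conjectured one. Any monotone Boolean function vanishing at $\emptyset$, multiplied by $\eta$, also occurs. Both statements hold when each period's capacity is simply $\eta$ or $0$.

The theorem follows from a statement about real capacities.

**Proposition 3.2.** *Fix $h,b>0$, a vector $\bar q\ge0$ and real numbers $(c_S)_{S\subseteq\mathcal N}$. There are a finitely supported i.i.d. demand law and a constant $M$ such that, whenever $0\le q\le\bar q$, the unique minimizer of $J_1$ is*
$$
M+\min_{S\subseteq\mathcal N}\{c_S-q(S)\}.
$$

*Proof of Theorem 3.1.* By (2), (b) implies (a). Conversely, take $c_S=\bar q(S)+f(\mathcal N\setminus S)$. The target at $\bar q-\eta\mathbf 1_A$ is then
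$$
M+\min_S\{f(\mathcal N\setminus S)+\eta|A\cap S|\}.
$$
As in McShane's extension formula [5], the minimum equals $f(A)$. Indeed, (a) gives $f(A)\le f(A\setminus S)+\eta|A\cap S|\le f(\mathcal N\setminus S)+\eta|A\cap S|$, with equality at $S=\mathcal N\setminus A$. ∎

### 3.2 Construction of the demand law

For each $S$ we plant a demand history along which the optimal policy produces exactly in the periods of $S$. Since demand is i.i.d., all rearrangements of that history also occur. We make the planted history decreasing, so that no rearrangement receives more production.

*Proof of Proposition 3.2.* Choose $B>\max_S|c_S|+\bar q(\mathcal N)$ and an integer $\rho\ge10(T+B)$. Put $M=\rho^{3n+1}$, and $g_t=\rho^{3(T-t)+2}$ for $t\in\mathcal N$.

*Step 1: the support.* For $S\subseteq\mathcal N$ define a strictly decreasing sequence $d^S$ by
$$
d^S_t=\begin{cases}g_t/\rho,&t\in S,\\ \rho g_t,&t\in\mathcal N\setminus S,\end{cases}
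\qquad d_1^S=M+c_S-\sum_{t\in\mathcal N}d_t^S .
$$
Then $0.9M\le d_1^S<M-2B$. The support consists of the powers $\rho,\rho^2,\dots,\rho^{3n}$, the numbers $d_1^S$, and $2M$. It has the following property.

> (∗) A sequence of at most $T$ support points whose sum is within $2B$ of $M$ is a rearrangement of some $d^S$.

Such a sequence cannot contain $2M$. It contains exactly one term $d_1^S$, because $T$ powers sum to at most $M/10$ and two such terms sum to at least $1.8M$. The sum of its other terms and $\sum_{t\ge2}d_t^S$ are multiples of $\rho$ that differ by at most $3B<\rho$, so they are equal. All multiplicities are below $\rho$, so uniqueness of base-$\rho$ expansions gives (∗).

*Step 2: the probabilities.* Let $\beta=b/(h+b)$ and $\psi_k(u)=u+\dots+u^k$. The solutions of $\psi_k(u_k)=k\beta$ satisfy $0<u_1<\dots<u_T<1$. Give the powers positive masses such that
$$
\Pr(D<g_t)<u_{T-t+1}<\Pr(D\le g_t)\qquad(t\in\mathcal N).\tag{4}
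$$
Choose their total mass $u<u_T$ so close to $u_T$ that $\psi_T(u)+1-u>T\beta$. Give each $d_1^S$ mass $\epsilon2^{-n}$, and give $2M$ mass $1-u-\epsilon$. The function
$$
\Psi(\epsilon)=\sum_{t=1}^T\Pr(D_{1,t}<M-2B)
$$
is continuous, with $\Psi(0)=\psi_T(u)<T\beta$ and $\Psi(1-u)\ge\psi_T(u)+1-u>T\beta$. Taking $\epsilon$ slightly below the first root of $\Psi=T\beta$, we obtain
$$
0<T\beta-\Psi(\epsilon)<\min_S\Pr\bigl((D_1,\dots,D_T)=d^S\bigr).\tag{5}
$$

*Step 3: the later targets.* Let $t\in\mathcal N$ and $k=T-t+1$. With zero capacities,
$$
J_t'(y)=(h+b)\Bigl[\sum_{r=t}^T\Pr(D_{t,r}\le y)-k\beta\Bigr].
$$
By (4), this is negative for $y<g_t$ and positive at $y=kg_t$. Hence (2) gives $g_t-B\le s_t(q)\le ng_t$ for $0\le q\le\bar q$.

No entry of $d^S$ lies strictly between $g_t/\rho$ and $\rho g_t$. A sum of distinct entries is therefore either at most $ng_t/\rho$ (*small at $t$*) or at least $\rho g_t$ (*large at $t$*). By the choice of $\rho$,
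$$
\text{small sums are below }s_t-4B,\qquad\text{large sums are above }s_t+4B.\tag{6}
$$

*Step 4: the first-period slope.* Start from $y_1=M+v$ with $|v|\le B$, and continue optimally. We claim that $s_t-q_t\le x_t<s_t$ never occurs for $t\in\mathcal N$.

By (1) and backward induction, each breakpoint of the piecewise linear function $J_t$ has the form $\Sigma-q(S')$, where $\Sigma$ is a sum of at most $T-t+1$ support points and $S'\subseteq\{t+1,\dots,T\}$. Write the breakpoint $s_t$ in this form, and let $z$ be the total ordered in periods $2,\dots,t-1$. If $s_t-q_t\le x_t<s_t$, then
$$
D_{1,t-1}+\Sigma-M=v+z+(s_t-x_t)+q(S')\in[-B,2B].
$$
By (∗), $\Sigma$ is a sum of distinct entries of some $d^S$. It lies within $B$ of $s_t$, contradicting (6).

Thus (1) gives $V_t'(x_t)=J_t'(y_t)$ on every history, and so
$$
J_1'(M+v)=(h+b)\Bigl[\sum_{t=1}^T\Pr(y_t\ge D_t)-T\beta\Bigr].
$$
The event $y_t\ge D_t$ holds if $D_{1,t}<M-2B$ and fails if $D_{1,t}>M+2B$. By (∗),
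$$
J_1'(M+v)=(h+b)\bigl[\Psi(\epsilon)-T\beta+\Pr(E_v)\bigr],\tag{7}
$$
where $E_v$ is the event that the demands are a rearrangement of some $d^S$ and no backlog remains at the end of period $T$.

*Step 5: rearrangements.* On a rearrangement of $d^S$ we have $|x_t-D_{t,T}|=|v+z-c_S|\le3B$. By (6), the policy orders $q_t$ if $D_{t,T}$ is small at $t$, and orders nothing if it is large.

In the decreasing order, $D_{t,T}$ is small exactly when $t\in S$, so total supply is $M+v+q(S)$. In any other order each $D_{t,T}$ is at least as large, so total supply is no greater. Total demand is $M+c_S$.

Put $v^*=\min_S\{c_S-q(S)\}\in(-B,B)$. Then $E_v$ is empty for $v<v^*$, and it contains some history $d^S$ for $v\ge v^*$. By (5) and (7), the slope changes from strictly negative to strictly positive at $M+v^*$. ∎

## 4 Worst-case costs of the temporal ordering

From now on $m=n-1$ and
$$
\kappa_n=\frac{m}{2\sqrt m+1}.
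$$

**Theorem 4.1.** *For independent demands and unrestricted planning horizons:*

*(i) $K_2=1/3$.*

*(ii) $K_n\le\min\{1,\kappa_n\}$ for every $n\ge 2$, and $K_n\to1$ as $n\to\infty$.*

*(iii) $\kappa_n\le W_n\le\sqrt{m+1/4}-1/2<2\kappa_n$ for every $n\ge 2$.*

### 4.1 Lower bounds

One family gives all three lower bounds. Fix $n$ and $\alpha\in(0,1)$. Let $T$ be large, $h=1/T$ and $b=1$. Put $\alpha_t=\alpha$ for $t<n$ and $\alpha_n=1$. For $t\le n$, let $D_t=n+1-t$ with probability $\alpha_t/T$, and $D_t=0$ otherwise. There is no demand after period $n$ and no capacity after period $n+1$.

For a nonempty set $P=\{r_1<\dots<r_l\}\subseteq\{1,\dots,n\}$, with $r_0=0$, define the scenario $q^P$ by
$$
q^P_{r_j}=r_j-r_{j-1},\qquad q^P_{n+1}=n-r_l,\qquad q^P_t=0\text{ otherwise}.
$$
For $t\le n$, the total capacity after period $t$ equals $n-t$ if $t\in P$, and is at least $n+1-t$ otherwise. So later production can clear a lone demand in a period outside $P$, but falls one unit short of a demand in a period of $P$.

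Given an ordered table and $k\le m$, let $\xi_k$ be the projection of $\sigma_k(q^{\{k\}})$ onto $[0,1]$.

**Lemma 4.2.** *Let $k\le m$ and $R\subseteq\{1,\dots,m\}$. Up to errors that vanish as $T\to\infty$, uniformly over ordered tables,*
$$
C(q^{\{k\}})\le\alpha,\qquad C^\sigma(q^{\{k\}})\ge\alpha+(1-\alpha)\xi_k,
$$
$$
C(q^{R\cup\{n\}})\le1,\qquad C^\sigma(q^{R\cup\{n\}})\ge1+\alpha\sum_{t\in R}\Bigl(1-\max_{r\in R,\,r\le t}\xi_r\Bigr).
$$

*Proof.* Backlogs in the first $n$ periods contribute $O(1/T)$ to expected cost. So do histories with two or more positive demands. In $q^{\{k\}}$, the constant target $0$ holds nothing. Among lone demands, only the one in period $k$ leaves a lasting backlog, of one unit. In $q^{R\cup\{n\}}$, the constant target $1$ has holding cost at most $1$ and clears every lone demand. This proves the bounds on $C$.

Now follow $\sigma$ in $q^P$, and let $z_t=\min(y_t,1)$ along the history without demand. That history has probability at least $1-n/T$ and costs at least $(1-n/T)z_n$. For $t\in P$, the history whose only demand is in period $t$ has probability at least $(1-n/T)\alpha_t/T$. It leaves a backlog of at least $1-z_t$ in each of the last $T-n$ periods. Hence
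$$
C^\sigma(q^P)\ge(1-n/T)^2\Bigl[z_n+\sum_{t\in P}\alpha_t(1-z_t)\Bigr].
$$
For $P=\{k\}$ we have $z_k=z_n=\xi_k$, which gives the stated bound.

For $P=R\cup\{n\}$ and $r\in R$, the capacities of $q^{\{r\}}$ after period $r$ arise from those of $q^P$ by postponing everything to period $n+1$. By (3), each postponement weakly raises the target, so $\sigma_r(q^P)\le\sigma_r(q^{\{r\}})$. Before period $n$, production is possible only in $R$. Therefore $z_t\le\max_{r\in R,\,r\le t}\xi_r$ for $t\in R$. Finally, $z_n+\alpha_n(1-z_n)=1$. ∎

In each application below we first let $T\to\infty$.

*Lower bound in (i).* Take $n=2$, $\alpha=1/2$ and a fair prior on $q^{\{1\}}=(1,0,1)$ and $q^{\{1,2\}}=(1,1,0)$. The excess costs sum to at least $\xi_1/2+(1-\xi_1)/2=1/2$. The optimal costs sum to at most $3/2$. Hence $K_2\ge1/3$.

*Lower bound in (iii).* Use the scenarios $q^{\{1\}},\dots,q^{\{m\}}$ and $q^{\{1,\dots,n\}}$, and let $\xi=\max_k\xi_k$. Some scenario has relative excess at least
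$$
\max\Bigl\{\frac{1-\alpha}{\alpha}\xi,\ \alpha m(1-\xi)\Bigr\}\ge\Bigl(\frac{\alpha}{1-\alpha}+\frac1{\alpha m}\Bigr)^{-1}.
$$
For $\alpha=1/(1+\sqrt m)$, the right side equals $\kappa_n$.

*Lower bound in (ii).* For $m\ge2$ put $\alpha=m^{-1/3}$, $\delta=-\ln(1-\alpha)$ and $\omega_k=e^{-\alpha^2k}$. Let $R$ contain each $k\le m$ independently with probability $\alpha$, and weight $q^{R\cup\{n\}}$ by the probability of $R$. Weight $q^{\{k\}}$ by $\delta\omega_k/(1-\alpha)$. Normalizing the weights to a prior does not change the ratio.

Let $P_k=\prod_{r<k}(1-\alpha\xi_r)$. We have $1-\max_r\xi_r\ge\prod_r(1-\xi_r)$ over any index set, and $\alpha\sum_k\xi_kP_k\le1$ by telescoping. So the first group of scenarios has weighted excess at least
$$
\alpha^2\sum_{k\le m}(1-\xi_k)P_k\ge\alpha^2\sum_{k\le m}P_k-\alpha .
$$
Convexity of the exponential, used twice, gives
$$
P_k\ge\exp\Bigl(-\delta\sum_{r<k}\xi_r\Bigr)\ge\omega_k\Bigl(1+\alpha^2k-\delta\sum_{r<k}\xi_r\Bigr).
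$$
Since $\alpha^2\sum_{k>r}\omega_k\le\omega_r$, the terms containing $\xi_r$ subtract at most $\delta\sum_r\omega_r\xi_r$ in total. The second group has weighted excess at least this large. Therefore
$$
K_n\ge\frac{\alpha^2\sum_{k\le m}\omega_k(1+\alpha^2k)-\alpha}{1+\frac{\delta\alpha}{1-\alpha}\sum_{k\le m}\omega_k}
\ \xrightarrow[n\to\infty]{}\ \frac{\int_0^\infty e^{-s}(1+s)\,ds}{1+\int_0^\infty e^{-s}\,ds}=1 .
$$

### 4.2 Upper bounds

Suppose a random ordered table, independent of demand, has mean cost at most $(1+\kappa)C(q)$ in every scenario. Then for each prior, some realization has relative excess at most $\kappa$. Random tables therefore suffice to bound $K_n$.

Following [6, 7], define the committed holding cost and the forced backlog cost:
$$
H_t(y)=h\sum_{r=t}^T\mathbb E(y-D_{t,r})_+,\qquad
\Pi_t(y)=b\sum_{r=t}^T\mathbb E(D_{t,r}-y-q_{t+1}-\dots-q_r)_+ .
$$
With $H_{T+1}=\Pi_{T+1}=0$, they satisfy
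$$
\begin{aligned}
H_t(y)&=\mathbb E[h(y-D_t)_++H_{t+1}(y-D_t)],\\
\Pi_t(y)&=\mathbb E[b(y-D_t)_-+\Pi_{t+1}(y-D_t+q_{t+1})].
\end{aligned}\tag{8}
$$
Nonnegativity of orders gives $J_t\ge H_t$. Backward induction with (1) gives $J_t'\le H_t'$.

**Proposition 4.3.** *Let $U_1,\dots,U_T$ be independent and uniform on $(0,1)$, and let $\sigma_t$ be the smallest minimizer of $U_tH_t+(1-U_t)\Pi_t$. This table is ordered, and its mean cost is at most $2C(q)$ in every scenario.*

*Proof.* Put $\pi_t=-\Pi_t'\ge0$. Moving a loss earlier raises $\pi_t$ pointwise and leaves $H_t'$ unchanged. This gives (3).

By (8), the expected holding and backlog costs of any policy are, respectively,
$$
\mathbb E\sum_t\int_{x_t}^{y_t}H_t'\qquad\text{and}\qquad\Pi_1(q_1)+\mathbb E\sum_t\int_{y_t}^{x_t+q_t}\pi_t.\tag{9}
$$
Under $\sigma$, a point $y\in[x_t,x_t+q_t)$ is therefore charged $H_t'(y)$ if $y<\sigma_t$, and $\pi_t(y)$ otherwise. Given the past, $y<\sigma_t$ has probability $\pi_t(y)/(H_t'(y)+\pi_t(y))$. The two charges thus have the same conditional mean.

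We may consequently count twice the holding charge when $y<y_t^*$, and twice the backlog charge when $y\ge y_t^*$. Writing $\wedge$ and $\vee$ for minimum and maximum, the mean cost is at most
$$
\Pi_1(q_1)+2\,\mathbb E\sum_t\int_{x_t\wedge x_t^*}^{y_t\wedge y_t^*}H_t'+2\,\mathbb E\sum_t\int_{y_t\vee y_t^*}^{(x_t\vee x_t^*)+q_t}\pi_t .
$$
The paths $y\wedge y^*$ and $y\vee y^*$ are feasible policies. The first holds no more than $y^*$, and the second backlogs no more than $y^*$. Applying (9) to them bounds the display by $2C(q)$. ∎

The remaining bounds use a single random penalty for all periods.

**Lemma 4.4.** *For each instance there are ordered tables $\sigma^\lambda$, $\lambda\in[0,1]$, with the following property. If $\lambda$ is random, independent of demand, and*
$$
(1-\mu)\Pr(\lambda\le\mu)\le\kappa\mu,\qquad\mu\Pr(\lambda\ge\mu)\le\kappa/m\qquad(0\le\mu\le1),\tag{10}
$$
*then $\sigma^\lambda$ has mean cost at most $(1+\kappa)C(q)$ in every scenario.*

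The proof is in Appendix A.

*Upper bounds in Theorem 4.1.* Proposition 4.3 gives $K_n\le1$.

Next let $\lambda$ have the continuous distribution function $\min\{1,\kappa_n\mu/(1-\mu)\}$. The first condition in (10) holds with $\kappa=\kappa_n$. The second follows from
$$
\frac1{m\mu}+\frac{\mu}{1-\mu}\ge\Bigl(1+\frac1{\sqrt m}\Bigr)^2-1=\frac1{\kappa_n},
$$
which is a case of the Cauchy–Schwarz inequality. Hence $K_n\le\kappa_n$, and $\kappa_2=1/3$.

Finally let $\kappa=\sqrt{m+1/4}-1/2$, so that $\kappa(1+\kappa)=m$. The constant $\lambda=1/(1+\kappa)$ satisfies (10). This table is deterministic, so $W_n\le\kappa=m/(\sqrt{m+1/4}+1/2)<2\kappa_n$. ∎

## 5 Conclusion

For equal losses at arbitrary sets of dates, the sensitivity bound of [1] cannot be strengthened without restricting the i.i.d. demand law. For independent demands, imposing the temporal order can add up to one third to expected cost with two announced capacities, and can nearly double it with many. In individual scenarios the relative increase is unbounded as the ACI horizon grows.

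These results have limits. The laws in Theorem 3.1 have atoms on widely separated scales, so the theorem says nothing about shape-restricted demand. The lower bounds in Theorem 4.1 use nonidentical demands and long planning horizons. For $n>2$ they also use scenarios that differ in several capacities. We have not determined the sharp cost constants for i.i.d. demand, or closed the factor of two in Theorem 4.1(iii).

## Appendix A. Proof of Lemma 4.4

### A.1 The tables

Put $L_t=G_t$ and $w_t=H_t'$ for $t<n$. Put $L_n=J_n$ and $w_n=0$. A policy that acts optimally after period $n$ costs $\mathbb E\sum_{t\le n}L_t(y_t)$. Define $\gamma_n^\lambda=J_n'$ and, for $t<n$,
$$
\gamma_t^\lambda(y)=L_t'(y)+\lambda w_t(y)-\mathbb E\bigl[\gamma^\lambda_{t+1}(y-D_t+q_{t+1})_-\bigr].\tag{11}
$$
This is the slope recursion of a system that may discard stock but pays a penalty $\lambda H_t$.

By induction, $\gamma_t^\lambda(y)$ is bounded, nondecreasing in $y$ and $\lambda$, right-continuous in $y$, and continuous in $\lambda$. It is negative for $y<0$ and positive for large $y$. Set $\sigma_t^\lambda=\min\{y:\gamma_t^\lambda(y)\ge0\}$ for $t\le n$, and $\sigma_t^\lambda=s_t$ for $t>n$.

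The slope $\gamma_t^\lambda(y)$ is a nondecreasing function of the partial sums
$$
y,\quad y+q_{t+1},\quad\dots,\quad y+q_{t+1}+\dots+q_{n+1}.
$$
For $t=n$ this follows from (1), since $J_{n+1}$ does not depend on the scenario. For $t<n$ it follows from (11). Moving a loss earlier weakly lowers these sums, so $\sigma^\lambda$ is ordered.

Fix a scenario. The inventories $x_t^\lambda,y_t^\lambda$ under $\sigma^\lambda$ are nonincreasing in $\lambda$, because the targets are.

### A.2 Estimates along one level

For $v\in[-q_2-\dots-q_n,\ q_1)$, put $Y_1=v$ and $Y_{t+1}=Y_t-D_t+q_{t+1}$. As $v$ varies, $Y_t$ sweeps out all feasible values of $y_t$ except the largest. Under every policy, $y_t-Y_t$ is nonincreasing in $t$.

Fix $v$. Let $\tau$ be the first $t\le n$ with $Y_t\ge y_t^*$, or $n+1$ if there is none. Let
$$
\Lambda_0=[0,1],\qquad\Lambda_t=\{\lambda\in[0,1]:Y_t<y_t^\lambda\}.
$$
These are nested initial segments of $[0,1]$. With $\sup\emptyset=0$, define
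$$
\mu_t=\sup\Lambda_t,\quad p_t=\Pr\nolimits_\lambda(\lambda\in\Lambda_t),\quad\Gamma_t=\gamma_t^{\mu_t}(Y_t),\quad a_t=\mathbf 1\{\Gamma_t\le0\}.
$$
These quantities and the event $\{t<\tau\}$ depend only on $v$ and $D_1,\dots,D_{t-1}$. Write $\mathbb E_t$ for expectation given those demands. In this subsection $L_t'$ and $w_t$ are evaluated at $Y_t$, and $c_t=L_t'+\mu_tw_t$.

If $\lambda\in\Lambda_{t-1}\setminus\Lambda_t$, then $y_t^\lambda\le Y_t<x_t^\lambda+q_t$. Capacity is not exhausted, so $\sigma_t^\lambda\le Y_t$ and $\gamma_t^\lambda(Y_t)\ge0$. When this set difference is nonempty, its closure contains $\mu_{t-1}$ and $\mu_t$. By continuity in $\lambda$,
$$
\text{either }\Lambda_t=\Lambda_{t-1},\quad\text{or }\gamma_t^{\mu_{t-1}}(Y_t)\ge0\text{ and }\Gamma_t\ge0.\tag{12}
$$

Let $\phi_t=\phi(\mu_t,p_t)$ be bounded and nonnegative. Put $Z_t=\phi_t(\Gamma_t)_-$ and $Z_{n+1}=0$. By (11) and (12), $\phi_tc_t=\phi_t\Gamma_t+\mathbb E_tZ_{t+1}$. Considering the sign of $\Gamma_t$ gives
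$$
a_t\phi_tc_t\le\mathbb E_tZ_{t+1}-Z_t\le\phi_tc_t .
$$
Telescoping before and after $\tau$ yields
$$
\mathbb E\sum_{t<\tau}\phi_tc_t\ge-Z_1,\qquad\mathbb E\sum_{t=\tau}^na_t\phi_tc_t\le0.\tag{13}
$$

First take $\phi_t=1-p_t$. Then $Z_1=0$ by (12), and $\mu_t(1-p_t)\le\kappa/m$ by (10). The first inequality in (13) gives
$$
-\mathbb E\sum_{t<\tau}(1-p_t)L_t'\le\frac\kappa m\,\mathbb E\sum_{t<\tau}w_t.\tag{14}
$$

Next take $\phi_t=p_t/\mu_t$, with $\phi_t=0$ if $\mu_t=0$; in that case $p_t=0$ by (10). Condition (10) gives $\phi_t(1-\mu_t)\le\kappa$, and hence $\phi_t\le1+\kappa$. Since $p_t(L_t'+w_t)=\phi_tc_t-\phi_t(1-\mu_t)L_t'$, the second inequality in (13) gives
$$
\mathbb E\sum_{t=\tau}^na_tp_t(L_t'+w_t)\le\kappa\,\mathbb E\sum_{t=\tau}^n(L_t')_-.\tag{15}
$$

### A.3 Stock carried above the optimal path

Fix $\lambda$, and regard $a_t$ as a function of $y=Y_t$. Let $I_t=[y_t^*,y_t^\lambda)$, which is empty if $y_t^\lambda\le y_t^*$. Let $N_t=I_t\cap[x_t^\lambda,\infty)$ be its newly ordered part.

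We claim that $a_t=1$ on $N_t$. Suppose $Y_t\in N_t$, so that $\lambda\in\Lambda_t$. Every $\lambda'\in\Lambda_t$ with $\lambda'\ge\lambda$ satisfies $x_t^{\lambda'}\le Y_t<y_t^{\lambda'}$. That policy places an order, so $Y_t<\sigma_t^{\lambda'}$ and $\gamma_t^{\lambda'}(Y_t)<0$. The supremum of these $\lambda'$ is $\mu_t$, so $\Gamma_t\le0$.

We also have $I_1=N_1$ and $I_{t+1}\setminus N_{t+1}\subseteq I_t-D_t$. Differentiating (8) therefore gives
$$
\int_{I_t}H_t'\ge\int_{I_t}h\Pr(D_t\le y)\,dy+\mathbb E_t\int_{I_{t+1}\setminus N_{t+1}}H_{t+1}' .
$$
Sum over $t<n$. Using the claim, $G_t'(y)\le h\Pr(D_t\le y)$ and $J_n'\le H_n'$, we obtain
$$
\mathbb E\sum_{t\le n}\int_{I_t}(1-a_t)L_t'\le\mathbb E\sum_{t<n}\int_{N_t}w_t\le\mathbb E\sum_{t\le n}\int_{I_t}a_tw_t .
$$
Consequently
$$
C^{\sigma^\lambda}-C\le\mathbb E\sum_{t\le n}\Bigl[\int_{I_t}a_t(L_t'+w_t)-\int_{[y_t^\lambda,\,y_t^*)}L_t'\Bigr].\tag{16}
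$$

### A.4 Summation

Substitute $y=Y_t$ in (16) and average over $\lambda$. The indicator of $I_t$ becomes $p_t\mathbf 1\{t\ge\tau\}$. The indicator of $[y_t^\lambda,y_t^*)$ becomes $(1-p_t)\mathbf 1\{t<\tau\}$. Fubini's theorem applies because the slopes and the range of $v$ are bounded. Integrating (14) and (15) over $v$ gives
$$
\mathbb E_\lambda C^{\sigma^\lambda}-C\le\frac\kappa m\sum_{t<n}\mathbb EH_t(y_t^*)+\kappa\sum_{t\le n}\mathbb E\int_{y_t^*}^\infty(L_t')_-.\tag{17}
$$

Let
$$
\mathcal H=\mathbb E\Bigl[\sum_{t<n}h(y_t^*-D_t)_++H_n(y_n^*)\Bigr].
$$
By (8) and nonnegativity of orders, $\mathbb EH_t(y_t^*)\le\mathcal H$ for $t<n$. The first term in (17) is thus at most $\kappa\mathcal H$.

For $t<n$ we have $\int_y^\infty(G_t')_-\le b\,\mathbb E(y-D_t)_-$. For $t=n$, since $J_n\ge H_n$ and $H_n$ is nondecreasing,
$$
\int_y^\infty(J_n')_-=J_n(y)-J_n(y\vee s_n)\le J_n(y)-H_n(y).
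$$
The second term in (17) is thus at most $\kappa(C-\mathcal H)$. The two bounds add to $\kappa C$. ∎
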